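# PROBABILISTIC OPTIMIZATION VIA FEW *p*-EFFICIENT POINTS: FAST DUAL METHODS FOR GAUSSIAN CONSTRAINTS WITH *p* > 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for convex problems with a separable joint probabilistic constraint spend most of their time computing $p$-efficient points. Van Ackooij, Berge, de Oliveira and Sagastizábal proved that a bundle method of this kind converges up to the oracle error, without a rate. With $m$ random rows, general convex theory asks for about $\varepsilon^{-2}$ or $m\log(1/\varepsilon)$ points to reach accuracy $\varepsilon$. We show that for every standardized Gaussian vector, singular or not, and every $p>1/2$, the $p$-level set is convex in the variables $e^{-zv_i}$, where $z=\Phi^{-1}(p)$. As a result, $k$ exact $p$-efficient points give a decision that costs at most the optimal value and violates each row by at most $\log m/(zk)$ standard deviations. Under a Slater condition, an entropic bundle method needs $\tilde O(1/\varepsilon)$ approximate points when their unknown errors are of order $\varepsilon$. With bounded oracle answers and summable errors, it has rate $\tilde O(k^{-3/4})$ for strongly log-concave distributions and $p>1/2$.

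**Key words.** Probabilistic constraints, $p$-efficient points, Bundle methods, Inexact oracles, Oracle complexity, Ehrhard's inequality

**AMS subject classifications.** 60E15, 65K05, 90C15, 90C25

**1. Introduction.** A separable joint probabilistic constraint has the form $\mathbb P[g(x)\ge\xi]\ge p$, where $\xi\in\mathbb R^m$ is random. It can be written as $g(x)\in\mathcal Z$, with

$$F(v):=\mathbb P[\xi\le v]\quad\text{and}\quad\mathcal Z:=\{v\in\mathbb R^m:F(v)\ge p\}.$$

The minimal elements of $\mathcal Z$ are the *$p$-efficient points*. Dual methods such as [1, 6] see the distribution only through an oracle that minimizes a linear function over $\mathcal Z$, and each call is expensive.

The main theorem of [1], Theorem 4.1 there, builds on [20] and allows the oracle to be inexact. It states that a proximal bundle method generates primal and dual subsequences whose limit points are optimal up to the oracle error. It does not say how many $p$-efficient points must be computed.

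The best answers we know come from general convex optimization. Bundle methods [7, 13] and multiplicative weights [2] need on the order of $\varepsilon^{-2}$ calls. For general sets in high dimension, methods of Dantzig–Wolfe type cannot do better [11]. Cutting-plane methods with certificates tolerate inexact oracles and need about $m\log(1/\varepsilon)$ calls [10].

Faster dimension-free rates are known under Euclidean Hölder smoothness [14, 15]. That assumption fails here: for a nonsingular Gaussian vector with $m\ge2$, the minimizing $p$-efficient point escapes to infinity when one multiplier tends to zero.

We show that $\mathcal Z$ is nevertheless uniformly curved, provided that each coordinate is weighted by its own multiplier. The curvature depends neither on the dimension nor on the correlations. It leads to the following bounds on the infeasibility, and on the part of the duality gap that exceeds the oracle error.

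| Distribution | Oracle | After $k$ iterations | Result |
|---|---|---|---|
| any with $\mathcal Z$ convex | bounded answers and errors | $\tilde O(k^{-1/2})$ | Theorem 5.3 |
| strongly log-concave, $p>1/2$ | bounded answers, summable errors | $\tilde O(k^{-3/4})$ | Theorem 5.3 |
| Gaussian, $p>1/2$ | errors at most $\eta$ | $\tilde O(1/k+\sqrt{\eta/k})$ | Corollary 5.4 |
| Gaussian, $p>1/2$ | exact | $\log m/(zk)$ | Theorem 4.1 |

The first line covers all the distributions in [1] and has the known order. The other three are, to our knowledge, new. All the benchmark problems in [1, Sec. 6] are Gaussian with $p\ge0.8$. Our bounds concern new algorithms, not the Euclidean method of [1].

The closest geometric results are Prékopa's concavity theorem for normal distribution functions [22], Ehrhard's inequality [9], and its infinitesimal form studied in [12]. Ehrhard's inequality bounds $-\nabla^2F$ from below by a matrix of rank one. We derive from it a diagonal lower bound. The strongly log-concave case adapts an argument of Maurey [16].

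The algorithmic devices are known ones. The rate $1/k$ arises as it does under smoothness relative to the entropy [3, 4]. Our bundle method combines exponential multipliers [23], the correction step of [17], and stepsize adaptation in the spirit of [19].

Section 2 fixes the setting. Section 3 proves the curvature results. Section 4 treats exact oracles, and Section 5 proves the convergence theorem for inexact ones.

Throughout, $|\cdot|$ is the $\ell_1$ norm, $|\cdot|_\infty$ the maximum norm, and $\|\cdot\|$ the Euclidean norm. The vector of ones is $\mathbf 1$. Products, exponentials, logarithms and minima of vectors are componentwise. The standard normal distribution function is $\Phi$, and $\tilde O$ hides logarithmic factors.

**2. The problem and preliminary concepts.**

**2.1. Standing assumptions.** Let $X\subset\mathbb R^n$ be convex and compact, $c:\mathbb R^n\to\mathbb R$ convex, $g:\mathbb R^n\to\mathbb R^m$ concave, and $p\in(0,1)$. The set $\mathcal Z$ is closed and bounded below, and $\mathcal Z+\mathbb R^m_+=\mathcal Z$. We assume that it is convex, which holds for the $\alpha$-concave distributions of [1]. The problem is

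$$c^*:=\min\{c(x):\ g(x)\ge v,\ x\in X,\ v\in\mathcal Z\}.\tag{2.1}$$

We assume the Slater condition

$$g(x^s)\ge v^s+\varsigma\mathbf 1\quad\text{for some }x^s\in X,\ v^s\in\mathcal Z,\ \varsigma\in(0,1].\tag{2.2}$$

The dual problem maximizes $\varphi:=h+d$ over $\mathbb R^m_+$, where

$$h(u):=\min_{x\in X}\{c(x)-\langle u,g(x)\rangle\},\qquad d(u):=\inf_{v\in\mathcal Z}\langle u,v\rangle .$$

By (2.2), it has a solution $u^*$ with $\varphi(u^*)=c^*$. Setting $\Delta:=\max_Xc-\min_Xc$, we also have

$$\varphi(u)-c(x)\le\Delta-\varsigma|u|\qquad\text{for all }u\ge0,\ x\in X.\tag{2.3}$$

Called at $u>0$, the *oracle* answers with some $v\in\mathcal Z$. Its error is $\langle u,v\rangle-d(u)$. We count oracle calls and regard explicit convex programs over $X$ as cheap, as in the partially exact model of [1].

One elementary fact will be used twice. For $\kappa\in\mathbb R^m_+$ and $t>0$,

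$$\text{a minimizer }x\text{ of }c+\langle\kappa,e^{-tg}\rangle\text{ over }X\text{ attains }h(u)\text{ at }u=t\kappa e^{-tg(x)}.\tag{2.4}$$

To see this, move from $x$ towards any $x'\in X$, replace $c$ and $g$ by their chords, and differentiate at $x$.

**2.2. Distributions and classical inequalities.** We call $\xi$ *strongly log-concave* if $\xi=\xi_0+A\zeta$, where the rows of $A$ have Euclidean norm one and $\zeta$ has a density $\varrho$ such that $\varrho\,e^{\|\cdot\|^2/2}$ is log-concave. Gaussian vectors conditioned on a convex set are examples.

We call $\xi$ *standardized Gaussian* if, in addition, $\xi_0=0$ and $\zeta$ is standard normal. Any Gaussian vector with positive variances takes this form after shifting and rescaling the rows of the constraint. Its covariance may be singular, as happens with two-sided constraints.

We use three published results.

- *Prékopa–Leindler* [21]. If nonnegative measurable functions satisfy $f((\zeta+\zeta')/2)^2\ge f_0(\zeta)f_1(\zeta')$ for all $\zeta,\zeta'$, then $(\int f)^2\ge\int f_0\int f_1$. In particular, affine images of log-concave vectors have log-concave distribution functions.
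- *Ehrhard* [9]. For the standard Gaussian measure $\mu$, the map $B\mapsto\Phi^{-1}(\mu(B))$ is concave under Minkowski combinations of convex sets. Hence $\Phi^{-1}\circ F$ is concave for a nonsingular Gaussian vector.
- *Nazarov* [5]. For a standardized Gaussian vector, $F(v+r\mathbf 1)-F(v)\le r(2+\sqrt{2\log m})$ for all $v$ and $r\ge0$.

**3. Curvature of the level set.**

**3.1. Gaussian distributions.** We begin with a local statement.

LEMMA 3.1 (Diagonal bound for the Hessian). *Let $\xi$ be standardized Gaussian with nonsingular covariance. At every $v$ with $F(v)>1/2$,*

$$-\nabla^2F(v)\ \succeq\ \Phi^{-1}(F(v))\,\operatorname{diag}(\nabla F(v)).$$

*Proof.* Put $G:=\Phi^{-1}\circ F$, $\beta:=G(v)>0$ and $H:=-\nabla^2F(v)$. If $\rho_{ij}$ denote the correlations, then

$$\partial_iF(v)=\Phi'(v_i)\,\mathbb P[\xi_j-\rho_{ij}\xi_i\le v_j-\rho_{ij}v_i\text{ for all }j\ne i]>0 .$$

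This formula shows that $H_{ij}\le0$ for $j\ne i$. Its last factor is log-concave in $v$, so

$$v\mapsto\log\partial_iF(v)+v_i^2/2\quad\text{is concave.}\tag{3.1}$$

We first find a point below $v$ at which all partial derivatives are larger. Let $y$ minimize $\langle\nabla G(v),y\rangle$ subject to $G(y)\ge0$ and $y\le v$. This program is convex by Ehrhard's inequality and is strictly feasible. Its feasible set is compact, because $G(y)\ge0$ implies $y\ge0$.

With $q:=v-y\ge0$, the optimality conditions read

$$\lambda\nabla G(y)=\nabla G(v)+\nu,\qquad\lambda\ge0,\quad\nu\ge0,\quad\langle\nu,q\rangle=0,\quad\lambda G(y)=0 .$$

Since $\nabla G(v)>0$, we have $\lambda>0$. Hence $G(y)=0$ and $q\ne0$. By concavity of $G$,

$$\langle\nabla G(v),q\rangle=\lambda\langle\nabla G(y),q\rangle\ge\lambda\langle\nabla G(v),q\rangle .$$

Therefore $\lambda\le1$ and $\nabla G(y)\ge\nabla G(v)$. Because $\nabla F=\Phi'(G)\nabla G$, this means that $\nabla F(y)\ge e^{\beta^2/2}\nabla F(v)$.

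The tangent inequality at $v$ for the function in (3.1) now gives

$$\frac{\beta^2}2\le\log\frac{\partial_iF(y)}{\partial_iF(v)}\le\frac{(Hq)_i}{\partial_iF(v)}-\frac{q_i^2}2 .$$

It follows that $(Hq)_i\ge\beta q_i\,\partial_iF(v)$ and $(Hq)_i>0$. As the off-diagonal entries of $H$ are nonpositive, the second inequality forces $q_i>0$. Finally, for $s\in\mathbb R^m$, the classical ground-state identity (checked by expanding the squares) yields

$$\langle s,Hs\rangle=\sum_i\frac{(Hq)_i}{q_i}s_i^2-\sum_{i<j}H_{ij}q_iq_j\Big(\frac{s_i}{q_i}-\frac{s_j}{q_j}\Big)^2\ge\beta\sum_i\partial_iF(v)s_i^2 .\qquad\square$$

THEOREM 3.2 (Exponential convexity). *Let $\xi$ be standardized Gaussian, $p>1/2$ and $z:=\Phi^{-1}(p)$. Then the set $e^{-z\mathcal Z}:=\{e^{-zv}:v\in\mathcal Z\}$ is convex. If $v$ minimizes $\langle u,\cdot\rangle$ over $\mathcal Z$ for some $u\ge0$, then*

$$\langle u,e^{z(v-y)}\rangle\le|u|\qquad\text{for all }y\in\mathcal Z.\tag{3.2}$$

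*Proof.* Given $y^0,y^1\in\mathcal Z$, we must show that the curve

$$y(\alpha):=-\tfrac1z\log\big((1-\alpha)e^{-zy^0}+\alpha e^{-zy^1}\big),\qquad\alpha\in[0,1],\tag{3.3}$$

stays in $\mathcal Z$. Its components satisfy $\ddot y_i=z\dot y_i^2$.

Suppose first that the covariance is nonsingular, and let $f_r(\alpha):=F(y(\alpha)+r\mathbf 1)$. Wherever $f_r\ge p$, Lemma 3.1 gives

$$\ddot f_r=\langle\dot y,\nabla^2F\,\dot y\rangle+z\sum_i\partial_iF\,\dot y_i^2\le0 .$$

Let $r$ be the smallest nonnegative number such that $f_r\ge p$ on $[0,1]$. Then $f_r$ is concave. If $r>0$, both of its endpoint values exceed $p$, so $\min f_r>p$ and $r$ could be decreased. Hence $r=0$.

For a singular covariance $\Sigma$, let $F_\delta$ correspond to $(1-\delta)\Sigma+\delta I$. As $F$ is continuous, $F_\delta\to F$ pointwise when $\delta\to0$. The functions $r\mapsto\log F(y^j+r\mathbf 1)$ are concave, nondecreasing and tend to zero, so $F(y^j+r\mathbf 1)>p$ for $r>0$. The first case then gives $F_\delta(y(\alpha)+r\mathbf 1)\ge p$ for small $\delta$. Let $\delta\to0$ and then $r\to0$.

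To prove (3.2), take $y^0=v$ and $y^1=y$. The derivative of $\langle u,y(\alpha)\rangle$ at zero equals $(|u|-\langle u,e^{z(v-y)}\rangle)/z$, and it is nonnegative. □

*Remark 3.1 (Sharpness).* Lemma 3.1 is an equality when $m=1$. For the vector $\xi=(\zeta,-\zeta)$, the set $\mathcal Z$ is given by $\Phi(-v_1)+\Phi(-v_2)\le1-p$. As a function of $e^{-\kappa v}$, the quantity $\Phi(-v)$ is strictly concave for $v<\kappa$. Looking near the boundary point with $v_1=v_2$, we see that Theorem 3.2 fails for every exponent $\kappa>\Phi^{-1}((1+p)/2)$. The ratio of this number to $z$ tends to one as $p\to1$. □

**3.2. Strongly log-concave distributions.** For this larger class we obtain cubic growth.

LEMMA 3.3 (Cubic growth). *Let $\xi$ be strongly log-concave and $p>1/2$. For all $u\ge0$ and $y,y'\in\mathcal Z$,*

$$\sum_iu_i\min\{|y_i-y_i'|,|y_i-y_i'|^3\}\le\frac{30}{2p-1}\big(\langle u,y+y'\rangle-2d(u)\big).$$

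*Proof.* Write $\Gamma:=\langle u,y+y'\rangle-2d(u)$. The constraint $\log F\ge\log p$ is convex and strictly feasible. So there is a multiplier $\lambda\ge0$ such that

$$\langle u,v\rangle-d(u)\ge\lambda\log(F(v)/p)\qquad\text{whenever }F(v)>0.\tag{3.4}$$

Define $M:=\max_i(\xi_i-y_i')^+$ and

$$q(s):=\mathbb P[\xi\le y,\ M>s]\le1-p,\qquad J:=\int_0^1s\,q(s)\,ds .$$

The rows of $A$ have norm one, so $M$ is at most the distance from $\zeta$ to the set $\{\xi\le y'\}$. Strong log-concavity gives $\varrho((\zeta+\zeta')/2)^2\ge\varrho(\zeta)\varrho(\zeta')e^{\|\zeta-\zeta'\|^2/4}$. We may therefore apply Prékopa–Leindler with $f_0=\varrho1_{\xi\le y'}$ and $f_1=\varrho e^{M^2/4}1_{\xi\le y}$:

$$F\big(\tfrac{y+y'}2\big)^2\ge F(y')\,\mathbb E\big[e^{M^2/4}1_{\xi\le y}\big]\ge p\,(p+J/2).$$

Use (3.4) at the midpoint. Since $p+J/2\le1$, it gives $\Gamma\ge\lambda\log(1+J/(2p))\ge\lambda J/2$.

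Next use (3.4) at $v=\min\{y,y'+s\mathbf 1\}$, where $F(v)\ge p-q(s)\ge2p-1$. This gives

$$\langle u,(y-y'-s\mathbf 1)^+\rangle\le\langle u,y\rangle-d(u)+\frac{\lambda q(s)}{2p-1}.$$

Multiply by $s$ and integrate over $[0,1]$. With $\chi(r):=\int_0^1s(r-s)^+ds$, we obtain

$$\sum_iu_i\chi(y_i-y_i')\le\frac{\langle u,y\rangle-d(u)}2+\frac{2\Gamma}{2p-1}.$$

Adding the same bound with $y$ and $y'$ exchanged gives $\sum_iu_i\chi(|y_i-y_i'|)\le5\Gamma/(2p-1)$. To conclude, note that $\chi(r)\ge\min\{r,r^3\}/6$ for $r\ge0$. □

Section 5 uses these results in the following common form.

LEMMA 3.4 (Curvature constants). *Let $w\ge1$. The inequality*

$$\sum_iu_i(y_i-y_i')^2\le a\big(\langle u,y+y'\rangle-2d(u)\big)+b|u|\tag{3.5}$$

*holds for all $u\ge0$ and all $y,y'\in\mathcal Z$ with $|y-y'|_\infty\le w$, with the following constants:*

*(i) $a=w$ and $b=w^2$, for any distribution;*

*(ii) $a=30(w+1/\tau)/(2p-1)$ and $b=\tau^2$, for any $\tau\in(0,1]$, if $\xi$ is strongly log-concave and $p>1/2$;*

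*(iii) $a=2w+4/z$ and $b=0$, if $\xi$ is standardized Gaussian and $p>1/2$.*

*In each case $a\ge w$ and $b\le a^2$.*

*Proof.* Item (i) is immediate. Item (ii) follows from Lemma 3.3, because $r^2\le\tau^2+(w+1/\tau)\min\{r,r^3\}$ on $[0,w]$.

For (iii), the midpoint of the curve (3.3) joining $y$ and $y'$ is $\frac12(y+y')-\frac1z\log\cosh\frac z2(y-y')$. It lies in $\mathcal Z$, so

$$\langle u,y+y'\rangle-2d(u)\ge\frac2z\sum_iu_i\log\cosh\frac{z(y_i-y_i')}2\ge\frac z{4+2zw}\sum_iu_i(y_i-y_i')^2 .$$

The last step uses $\log\cosh r\ge r-\log(1+r)\ge r^2/(2+2r)$ for $r\ge0$. □

**4. Exact $p$-efficient points.**

**4.1. A method with exponential cuts.** An exact oracle call ordinarily yields the linear cut $\langle u,y-v\rangle\ge0$. Inequality (3.2) is stronger, and one such cut per iteration is enough.

---

**Algorithm 1** Exponential Cut Method (ECM)

**Step 0: Initialization.** Set $\pi^1=\mathbf 1/m$ and $k=1$.

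**Step 1: Oracle call.** Compute $v^k\in\mathcal Z$ with $\langle\pi^k,v^k\rangle=d(\pi^k)$.

**Step 2: Primal iterate.** Let $x^k$ minimize $c$ over $X$ subject to $\langle\pi^k,e^{z(v^k-g(x))}\rangle\le|\pi^k|$. Let $\lambda_k$ be a multiplier for this constraint.

**Step 3: Dual iterate.** Set $\pi^{k+1}=\pi^ke^{z(v^k-g(x^k))}$ and $u^k=z\lambda_k\pi^{k+1}$. Increase $k$ and return to Step 1.

---

THEOREM 4.1 (Primal and dual rate for ECM). *Under the assumptions of Section 2.1, let $\xi$ be standardized Gaussian and $p>1/2$. Let $\bar x^k,\bar v^k,\bar u^k$ be the arithmetic means of the first $k$ iterates. Then $(\bar x^k,\bar v^k)\in X\times\mathcal Z$ and*

$$\bar v^k\le g(\bar x^k)+\frac{\log m}{zk}\mathbf 1,\qquad c^*-|u^*|\frac{\log m}{zk}\le c(\bar x^k)\le\varphi(\bar u^k)\le c^*.\tag{4.1}$$

*Moreover,*

$$\mathbb P[g(\bar x^k)\ge\xi]\ge p-\frac{(2+\sqrt{2\log m})\log m}{zk}.$$

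*Proof.* By (2.2) and (3.2), the point $x^s$ is strictly feasible in Step 2, so $x^k$ and $\lambda_k$ exist. The constraint in that step says that $|\pi^{k+1}|\le|\pi^k|$. Hence

$$\frac1m\exp\Big(z\sum_{j\le k}\big(v^j-g(x^j)\big)\Big)=\pi^{k+1}\le\mathbf 1 .$$

With the concavity of $g$, this proves the first relation in (4.1). Nazarov's inequality then gives the probability bound.

We claim that $\varphi(u^k)\ge c(x^k)$. By (2.4), $h(u^k)=c(x^k)-\langle u^k,g(x^k)\rangle$. It thus suffices to show that $d(u^k)\ge\langle u^k,g(x^k)\rangle$. This is clear if $\lambda_k=0$. Otherwise $|\pi^{k+1}|=|\pi^k|$, and for $y\in\mathcal Z$ inequality (3.2) gives

$$|\pi^{k+1}|\ge\langle\pi^{k+1},e^{z(g(x^k)-y)}\rangle\ge|\pi^{k+1}|+z\langle\pi^{k+1},g(x^k)-y\rangle ,$$

which proves the claim. Averaging yields $c(\bar x^k)\le\varphi(\bar u^k)\le c^*$. The remaining bound follows from $c^*=\varphi(u^*)\le c(\bar x^k)+\langle u^*,\bar v^k-g(\bar x^k)\rangle$. □

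The bounds on infeasibility and reliability do not depend on $c$, $g$, $X$ or the correlations.

**4.2. A limit to what exponential convexity can give.** The proof of (4.1) applies to any closed set $\mathcal Z=\mathcal Z+\mathbb R^m_+$, bounded below, for which $e^{-z\mathcal Z}$ is convex. In that class the rate is optimal up to the factor $\log m$.

The proof uses a resisting oracle in the manner of [18], and we claim no novelty for the phenomenon. That relative smoothness does not allow acceleration in general is shown in [8]. We also recall a version for the entropy, in dimension of order $k^2$, due to Aguirre and Ostrovskii.

PROPOSITION 4.2 (Lower bound). *Let $z>0$, $k\ge1$, $m\ge65k^2$, $X=[0,1/z]$, $c(x)=x$ and $g(x)=x\mathbf 1$. Consider a deterministic method making $k$ exact oracle calls. Suppose that, for every $\mathcal Z$ in the above class satisfying (2.2), it returns $x$ with $c(x)\le c^*+\varepsilon$ and $g(x)+\varepsilon\mathbf 1\in\mathcal Z$. Then $\varepsilon\ge1/(6zk)$.*

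*Proof.* Let $\theta:=1-1/(16k^2)$ and normalize the queries so that $|u^t|=1$. At call $t$, choose an index $j_t$ not chosen before with $u^t_{j_t}\le1/(m-k)\le(1-\theta)/4$. Let $s^t$ equal $\theta^t/2$ in component $j_t$ and $\theta^t$ elsewhere. Answer with $-\frac1z\log s$, where $s$ maximizes $\langle u^t,\log s\rangle$ over $\operatorname{conv}\{s^1,\dots,s^t\}$.

Put $s^{k+1}:=\theta^{k+1}\mathbf 1$ and, for $N\in\{k,k+1\}$, define

$$\mathcal Z_N:=\{v:\ e^{-zv}\le s\text{ for some }s\in\operatorname{conv}\{s^1,\dots,s^N\}\}.$$

Both sets belong to the class and satisfy (2.2). Any $s$ in these convex hulls has components in $[1/4,1]$. So, for $r>t$,

$$\sum_iu_i^t\,\frac{s_i^t-s_i^r}{s_i}\ge\theta^t\big((1-\theta)(1-u^t_{j_t})-2u^t_{j_t}\big)>0 .$$

Moving weight from $s^r$ to $s^t$ therefore increases $\langle u^t,\log s\rangle$. Thus the answers are exact for both sets, and the method returns the same $x$ for both.

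For $\mathcal Z_{k+1}$, we have $c^*\le\frac{k+1}z\log\frac1\theta\le\frac1{6zk}$. On the other hand, a convex combination of $s^1,\dots,s^k$ has a component at most $1-1/(2k)$. So each point of $\mathcal Z_k$ has a component at least $\frac1{2zk}$. Hence $\frac1{2zk}\le x+\varepsilon\le\frac1{6zk}+2\varepsilon$. □

We do not claim that these two sets are Gaussian level sets.

**5. Handling inexact oracles.** An approximate $p$-efficient point does not give a valid cut (3.2). The next method uses curvature only in its analysis. It needs to know neither the type of distribution nor the size of the errors.

**5.1. An entropic bundle method.** For positive vectors $u,\hat u$ and real $s$, let

$$D(u,\hat u):=\sum_iu_i\log(u_i/\hat u_i)-|u|+|\hat u|\ge0,\qquad\psi(s):=e^s-1-s .$$

---

**Algorithm 2** Entropic Bundle Method (EBM)

**Step 0: Initialization.** Choose $\gamma>0$. Set $\hat u^1=(\gamma/m)\mathbf 1$, $t_1=1$, $E=0$ and $k=1$.

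**Step 1: Model.** Call the oracle at the center $\hat u^k$ to obtain $\hat v^k$. Let $V_k$ be the convex hull of $\hat v^k$ and any selection of earlier answers.

**Step 2: Next iterates.** Let $(x^k,y^k)$ minimize $c(x)+\frac1{t_k}\langle\hat u^k,e^{t_k(y-g(x))}\rangle$ over $X\times V_k$. Set $u^k=\hat u^ke^{t_k(y^k-g(x^k))}$.

**Step 3: Oracle call.** Call the oracle at $u^k$ to obtain $v^k$. Compute $e_k=\langle u^k,\psi(t_k(v^k-y^k))\rangle-D(u^k,\hat u^k)$.

**Step 4: Test.** If $E+e_k^+\le\gamma$ (serious step), set $\hat u^{k+1}=\hat u^ke^{t_k(v^k-g(x^k))}$ and $t_{k+1}=t_k$, and add $e_k^+$ to $E$. Otherwise (null step), set $\hat u^{k+1}=\hat u^k$, $t_{k+1}=t_k/2$ and $E=0$.

**Step 5: Loop.** Increase $k$ and return to Step 1.

---

Step 2 is the exponential counterpart of the augmented Lagrangian step in [6] and [1, Ex. 3.4]. By (2.4), $x^k$ attains $h(u^k)$. Optimality in $y$ gives

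$$\langle u^k,y^k\rangle\le\langle u^k,\hat v^k\rangle.\tag{5.1}$$

The analysis also covers an inexact Step 2, returning a pair in $X\times V_k$ that satisfies (5.1). We measure the errors by

$$\eta_k:=c(x^k)+\langle u^k,v^k-g(x^k)\rangle-\varphi(u^k),\qquad\hat\eta_k:=\langle\hat u^k,\hat v^k\rangle-d(\hat u^k).$$

Thus $\eta_k$ is the sum of the nonnegative errors in $h$ and in $d$. As in [1], we assume that

$$\eta_k\le\eta\quad\text{and}\quad\hat\eta_k\le\eta\quad\text{for all }k,\text{ for some unknown }\eta\ge0.\tag{5.2}$$

Among the first $k$ iterations, let $n_k$ be the number of null steps and $I_k$ the set of serious ones. Put $T_k:=\sum_{j\in I_k}t_j$. Let $\bar x^k,\bar v^k,\bar u^k,\bar\eta_k$ be the averages of $x^j,v^j,u^j,\eta_j$ over $I_k$, with weights $t_j/T_k$. Finally, set

$$R_k:=(n_k+2)\gamma+(\Delta+\eta)(T_k+1),\qquad\rho_k:=\frac{n_k+2+\log(mR_k/\gamma)}{T_k}.$$

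LEMMA 5.1 (Primal and dual certificates). *Under the assumptions of Section 2.1 and (5.2),*

$$|\hat u^{k+1}|+\varsigma\sum_{j\in I_k}t_j|u^j|\le R_k-(\Delta+\eta).\tag{5.3}$$

*If $T_k>0$, then $(\bar x^k,\bar v^k)\in X\times\mathcal Z$ and*

$$\bar v^k\le g(\bar x^k)+\rho_k\mathbf 1,\qquad c(\bar x^k)\le\varphi(\bar u^k)+\bar\eta_k+\gamma\rho_k.\tag{5.4}$$

*Proof.* The definitions of $u^j$ and $D$ give

$$|u^j|-|\hat u^j|=t_j\langle u^j,y^j-g(x^j)\rangle-D(u^j,\hat u^j).\tag{5.5}$$

At a serious step $\hat u^{j+1}=u^je^{t_j(v^j-y^j)}$. Combining this with (5.5),

$$|\hat u^{j+1}|-|\hat u^j|=t_j\langle u^j,v^j-g(x^j)\rangle+e_j=t_j\big(\varphi(u^j)+\eta_j-c(x^j)\big)+e_j .$$

By Step 4, the numbers $e_j$ for $j\in I_k$ add up to at most $(n_k+1)\gamma$. Since $|\hat u^1|=\gamma$, summation gives

$$|\hat u^{k+1}|+\sum_{j\in I_k}t_j\big(c(x^j)-\varphi(u^j)-\eta_j\big)\le(n_k+2)\gamma .$$

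With (2.3), this proves (5.3). With Jensen's inequality, it proves the second relation in (5.4). The first relation follows from the concavity of $g$ and

$$\frac\gamma m\exp\Big(\sum_{j\in I_k}t_j\big(v^j-g(x^j)\big)\Big)=\hat u^{k+1}\le R_k\mathbf 1 .\qquad\square$$

It remains to bound $T_k$ from below. Curvature keeps $e_j$ small and so limits the number of stepsize reductions.

LEMMA 5.2 (Effect of curvature). *Under the same assumptions, suppose that all answers received up to iteration $j$ are within $\ell_\infty$-distance $w\ge1$ of each other. Suppose that (3.5) holds with $a\ge w$. If $t_j\le1/(2a)$, then*

$$e_j\le t_j^2\big(4a(\eta_j+\hat\eta_j)+2b|u^j|\big)\qquad\text{and}\qquad|u^j|\le2|\hat u^j|+2(\Delta+\eta).$$

*Proof.* We omit the index $j$, except on the errors. Let

$$Q:=a\big(\langle u,v+\hat v\rangle-2d(u)\big)+b|u| .$$

By (3.5) and (5.1), both $\sum_iu_i(v_i-\hat v_i)^2$ and $\sum_iu_i(v_i-y_i)^2$ are at most $Q$. Since $\langle\hat u,\hat v-v\rangle\le\hat\eta_j$,

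$$\langle u,v+\hat v\rangle-2d(u)\le2\eta_j+\hat\eta_j+\langle\hat u-u,v-\hat v\rangle .$$

For $s>0$ and $|r|\le1/2$, the inequality $\log(s(1-r))\le s(1-r)-1$ implies

$$(s-1)r\le(s-1-\log s)+r^2 .$$

Take $s=\hat u_i/u_i$ and $r=(v_i-\hat v_i)/(2a)$, multiply by $2au_i$, and sum over $i$. The result is

$$\langle\hat u-u,v-\hat v\rangle\le2aD(u,\hat u)+Q/(2a).$$

Substituting into the definition of $Q$ and solving for $Q$, we get

$$Q\le4a(\eta_j+\hat\eta_j)+4a^2D(u,\hat u)+2b|u| .$$

As $\psi(s)\le s^2$ on $[-1,1]$, we have $e_j\le t^2Q-D(u,\hat u)$. The first claim follows because $4a^2t^2\le1$.

For the second claim, use (5.5), (2.3), $t\le1$ and $tw\le1/2$:

$$|u|-|\hat u|\le t\langle u,v-g(x)\rangle+tw|u|\le\Delta+\eta+|u|/2 .\qquad\square$$

We can now prove the quantitative counterpart of [1, Thm. 4.1]. Its constants are

$$K:=\frac{\gamma+\Delta+\eta}{\varsigma\gamma}\ge1,\qquad S_k:=\sum_{j\le k}(\eta_j+\hat\eta_j).$$

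THEOREM 5.3 (Primal and dual convergence for EBM). *Suppose that the assumptions of Section 2.1 and (5.2) hold. Let $w\ge1$ bound the $\ell_\infty$-diameter of the answers received up to iteration $k$. Let $(a,b)$ be any applicable pair from Lemma 3.4, and put $\Lambda:=\log(2mkaK)$. There is an absolute constant $C$ such that, if $k\ge C\Lambda$, the certificates (5.4) hold with*

$$\rho_k\le C\Lambda\left(\frac{a+\sqrt{aS_k/\gamma}+bK\Lambda}k+\sqrt{\frac{bK}k}\right).\tag{5.6}$$

*In particular, up to powers of $\log(2mk)$ and constants depending only on $w$, $K$ and $p$:*

*(i) $\rho_k=\tilde O(k^{-1/2})$ for every distribution with $\mathcal Z$ convex;*

*(ii) $\rho_k=\tilde O(k^{-3/4}+k^{-7/8}\sqrt{S_k/\gamma})$ if $\xi$ is strongly log-concave and $p>1/2$;*

*(iii) $\rho_k=\tilde O((1+\sqrt{S_k/\gamma})/k)$ if $\xi$ is standardized Gaussian and $p>1/2$.*

*If the answers remain bounded, the whole sequence $(\bar x^k,\bar v^k,\bar u^k)$ is bounded. At each of its limit points, $(x^\infty,v^\infty)$ is feasible in (2.1), and*

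$$c(x^\infty)-\varphi(u^\infty)\le\limsup_k\bar\eta_k\le\eta .$$

*Proof.* Let $t:=t_{k+1}=2^{-n_k}$. We claim that

$$\frac1t\le\max\Big\{4a,\ \sqrt{32aS_k/\gamma},\ 24bK(n_k+2+T_k)\Big\}.\tag{5.7}$$

We may assume that $1/t>4a$. Then a null step has occurred. The last one, say at iteration $l$, used the stepsize $2t<1/(2a)$. Let $J$ be the set of iterations that used this stepsize. The test failed at iteration $l$, so Lemma 5.2 gives

$$\gamma<\sum_{j\in J}e_j^+\le16at^2S_k+8bt^2\sum_{j\in J}|u^j| .$$

All iterations in $J$ other than $l$ are serious. By (5.3), they contribute at most $R_k/\varsigma$ to $2t\sum_{j\in J}|u^j|$. Also, $|u^l|\le2R_k$ by Lemma 5.2 and (5.3). As $2t\le1$ and $\varsigma\le1$, we obtain

$$\gamma<16at^2S_k+12btR_k/\varsigma .$$

One of the two terms exceeds $\gamma/2$. Since $R_k\le\varsigma\gamma K(n_k+2+T_k)$, this proves (5.7).

Now $n_k+T_k\le k$, $S_k/\gamma\le2kK$ and $b\le a^2$. Hence (5.7) implies $2^{n_k}\le72a^2Kk$. So both $n_k$ and the numerator of $\rho_k$ are $O(\Lambda)$. For $C$ large enough, $k\ge C\Lambda$ implies $k\ge2n_k$, and then $T_k\ge kt/2$.

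Therefore $k/(2T_k)$ is at most the right-hand side of (5.7). If the maximum there is the third term, we distinguish the cases $T_k\le n_k+2$ and $T_k>n_k+2$. Altogether,

$$\frac1{T_k}\le\max\left\{\frac{8a}k,\ \frac{2\sqrt{32aS_k/\gamma}}k,\ \frac{96bK(n_k+2)}k,\ \sqrt{\frac{96bK}k}\right\}.$$

This gives (5.6). Items (i)–(iii) follow from the corresponding items of Lemma 3.4, with $\tau=k^{-1/4}$ in (ii).

If the answers remain bounded, then $\rho_k\to0$ by (i). The primal averages are bounded, and (2.3) and (5.4) give $\varsigma|\bar u^k|\le\Delta+\eta+\gamma\rho_k$. We may pass to the limit in (5.4), because $\mathcal Z$ is closed and $\varphi$ is upper semicontinuous. □

*Remark 5.1 (The error term).* The limiting error is an average of the errors at serious steps, whereas [1, Thm. 4.1] has their lower limit for its own algorithm. Both are at most $\eta$, so the faster rates do not enlarge this bound. If $\eta_k\to0$ and the answers are bounded, then $T_k\to\infty$, $\bar\eta_k\to0$, and all limit points are exact solutions. □

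**5.2. Unbounded answers in the Gaussian case.** Gaussian $p$-efficient points need not be bounded, and an inexact oracle may return very large components. Theorem 3.2 lets us clip them without leaving $\mathcal Z$.

Let $U:=\Phi^{-1}(1-(1-p)/m)$, so that $U\mathbf 1\in\mathcal Z$ by the union bound. When the oracle answers a query $u$ with $v$ at iteration $j$, replace $v$ by

$$v':=-\frac1z\log\big((1-\theta)e^{-zv}+\theta e^{-zU}\mathbf 1\big),\qquad\theta:=\min\Big\{\frac12,\frac{z\gamma}{2j^2|u|}\Big\}.\tag{5.8}$$

COROLLARY 5.4 (Approximate Gaussian $p$-efficient points). *Under the assumptions of Section 2.1, let $\xi$ be standardized Gaussian and $p>1/2$. Run EBM with the replacement (5.8), and suppose that the errors before replacement satisfy (5.2). Put $L:=\log(2mkK)$. There is a constant $C_p$, depending only on $p$, such that for $k\ge C_pL$ we have $(\bar x^k,\bar v^k)\in X\times\mathcal Z$ and*

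$$\bar v^k\le g(\bar x^k)+\rho\mathbf 1,\qquad c(\bar x^k)\le\varphi(\bar u^k)+\eta+\gamma\rho,\qquad\rho:=C_p\left(\frac{L^2}k+L^{3/2}\sqrt{\frac\eta{\gamma k}}\right).$$

*In particular, if $\eta\le\varepsilon\gamma$, then $\tilde O(1/\varepsilon)$ oracle calls give infeasibility at most $\varepsilon$ and a duality gap at most $2\varepsilon\gamma$.*

*Proof.* By Theorem 3.2, $v'\in\mathcal Z\subset\mathbb R^m_+$. Also,

$$v'\le v+\frac{2\theta}z\mathbf 1\qquad\text{and}\qquad v'\le\Big(U+\frac{\log(1/\theta)}z\Big)\mathbf 1 .$$

The first inequality shows that each error at iteration $j$ grows by at most $\gamma/j^2$. Thus $K$ at most doubles, $S_k\le2k\eta+4\gamma$, and $\bar\eta_k\le\eta+2\gamma/T_k\le\eta+\gamma\rho_k$.

We now bound $w$, with constants depending only on $p$. For $j\le k$, (5.3) gives $|\hat u^j|\le2\gamma K(k+2)$. By the second inequality, the modified $\hat v^j$ is at most $w'\mathbf 1$ for some $w'=O(L)$.

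The error of $x^j$ in $h(u^j)$ is at most $\eta$, and $g(x^s)\ge0$. Hence $-\langle u^j,g(x^j)\rangle\le\Delta+\eta$. The log-sum inequality and (5.1) then give

$$|u^j|\log\frac{|u^j|}{|\hat u^j|}\le t_j\langle u^j,y^j-g(x^j)\rangle\le w'|u^j|+\Delta+\eta .$$

So $|u^j|\le\max\{\Delta+\eta,\ e^{w'+1}|\hat u^j|\}$, and the components of the modified $v^j$ are also $O(L)$. It remains to apply (5.6) with $a=2w+4/z=O(L)$ and $b=0$. □

**Concluding Remarks.** For Gaussian constraints with $p>1/2$, the number of $p$-efficient points needed is nearly linear in $1/\varepsilon$, polylogarithmic in the number of rows, and independent of the correlations. Oracle errors of order $\varepsilon$ do not change this. For general $\alpha$-concave distributions we obtain only the usual exponent $1/2$.

Two questions remain open. The first is whether the exponent $3/4$ for strongly log-concave distributions can be improved. The second is whether the rate $1/k$ is optimal for Gaussian distributions themselves. By Proposition 4.2, a faster deterministic method would have to use more than exponential convexity.
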